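# A short proof of the convergence rates of functional local linear regression under quasi-associated dependence with fixed and *k*NN bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bouabsa and Aljeddani stated almost complete convergence rates for the local linear estimator in a functional single-index model with quasi-associated data. Their hypotheses involve a moment order $\nu>2$ and a bandwidth exponent $\gamma\in(0,1)$. We give a short, self-contained proof of these rates, for fixed and $k$-nearest neighbor ($k$NN) bandwidths, whenever $\gamma\nu\ge2$. This restriction does not appear in the published statements, but it is necessary: for every pair with $\gamma\nu<2$ they are false, even for independent data. The same proof gives a corrected rate for all $\nu>2$, with no added hypothesis and with the optimal power of $n$. The main device is to cap the partial sums at a constant level, which makes a Bernstein-type inequality unnecessary.

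**Keywords:** functional data; local linear estimation; quasi-association; almost complete convergence; $k$NN method; moment conditions

**Mathematics Subject Classification:** 62G08, 62G20, 60F15

## 1. Introduction

Local linear smoothing is a standard way of reducing the bias of kernel regression [1]. For functional covariates, small-ball probabilities take the place of the design density [2]. Rates in that setting are known for independent observations [3] and for strongly mixing ones [4], and $k$NN bandwidths are often handled by the bracketing method of [5].

Dependence can also be measured through covariances of Lipschitz functions, as in weak dependence [6] and quasi-association [7]. Local constant regression for quasi-associated functional data was studied in [8] and, for the single-index model, in [9]. Almost complete rates under such conditions usually rest on the exponential inequalities of [10, 11].

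Bouabsa and Aljeddani [12] considered the local linear estimator in this framework. Their main result [12, Theorem 3.1] asserts that

$$
\widehat r_n(x;h_n)-r(x)=O(h_n^2)+O_{\rm a.co.}\left(\sqrt{\frac{\log n}{n^{1-\gamma}G(h_n)}}\right), \tag{1.1}
$$

where $G$ is the small-ball function and the response has a finite moment of some order $\nu>2$. Their Theorem 5.1 is the $k$NN counterpart. The argument in [12], which is the only one we know of for these statements, uses twelve lemmas, including a block-Bernstein inequality given without proof.

In this paper, we obtain both results from three elementary lemmas, all proved in full. One qualification is unavoidable: **as printed, the two theorems are false when $\gamma\nu<2$.** We prove them, with the stated rates and under fewer assumptions, for all $\gamma\nu\ge2$. These are exactly the pairs $(\gamma,\nu)$ for which they hold. For the remaining pairs we prove a corrected rate.

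Several ingredients are classical. Splitting a dependent sum into residue classes goes back to Hoeffding [13], and our bound on a single exponential moment is a crude form of Bennett's [14]. Removing one factor at a time from a Laplace transform by a covariance inequality is common for associated variables; see [15]. The truncation level is that of Baum and Katz [16]. Treating random bandwidths through bounds uniform in the bandwidth follows Einmahl and Mason [17]; see [18] for local polynomials and [19, 20] for functional $k$NN estimators. Our additional step is to apply the covariance inequality to a walk held below a barrier, a recursion familiar from queueing theory [21]. This keeps all Lipschitz constants polynomial in $n$. We have not seen the recursion used for this purpose.

Section 2 fixes the notation and assumptions. Sections 3 and 4 treat fixed and $k$NN bandwidths. Section 5 contains the counterexample, and Section 6 compares the proof with that of [12].

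## 2. Notation and assumptions

Let $V_i=(X_i,Y_i)$, $i\ge1$, be random elements of $\mathcal H\times\mathbb R$, where $\mathcal H$ is a Hilbert space, each distributed as $V=(X,Y)$. Fix $x,\theta\in\mathcal H$ and put

$$
z=\langle\theta,x\rangle,\qquad U_i=\langle\theta,X_i-x\rangle,\qquad U=\langle\theta,X-x\rangle,\qquad m(t)=\mathbb E(Y\mid\langle\theta,X\rangle=t).
$$

The target in the single-index model is $r(x)=m(z)$. The letters $c,C$ denote positive constants that do not depend on $n$ or $h$ and may change from line to line.

### 2.1. Almost complete convergence

A statement indexed by $n$ holds *almost completely* (a.co.) if the probabilities of its failure are summable. We may therefore always take $n$ large. We write $W_n=O_{\rm a.co.}(b_n)$ if $|W_n|\le Cb_n$ a.co. for some $C$, and $W_n=O(a_n)+O_{\rm a.co.}(b_n)$ if $|W_n|\le C(a_n+b_n)$ a.co. For an estimator, this includes the assertion that it is well defined a.co.

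### 2.2. Small-ball function and basic quantities

Let $G(h)=\mathbb P(|U|\le h)$. For an even kernel $K$, set $\psi_j(u)=u^jK(u)$ and

$$
S_j(h)=\sum_{i=1}^n\psi_j(U_i/h),\qquad T_j(h)=\sum_{i=1}^nY_i\,\psi_j(U_i/h),\qquad j=0,1,2.
$$

Whenever $\Delta=S_0S_2-S_1^2$ is positive, the local linear estimator is

$$
\widehat r_n(x;h)=\frac{S_2T_0-S_1T_1}{\Delta}.
$$

Our sums are those of [12] divided by $h^j$, which leaves the estimator unchanged.

### 2.3. Quasi-association and dependence coefficient

Lipschitz constants on powers of $\mathcal H\times\mathbb R$ refer to the sum of the coordinate distances. We assume that, for all $q\ge1$, all $I\subset\{1,\dots,j-q\}$ and all bounded Lipschitz $f,g$,

$$
\big|\operatorname{Cov}\big(f((V_i)_{i\in I}),\,g(V_j)\big)\big|\le |I|\operatorname{Lip}(f)\operatorname{Lip}(g)\,\lambda_q. \tag{2.1}
$$

This follows from [12, (2.1)], which has no factor $|I|$ and allows $g$ to depend on several observations.

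### 2.4. Assumptions

We keep the labels of [12].

**(H1)** $K$ is non-negative, even, Lipschitz on $\mathbb R$, and supported in $[-1,1]$.

**(H2)** $G(h)>0$ for $h>0$.

**(H2′)** There are $u_0\in(0,1]$ and $c_K,c_U>0$ such that $K\ge c_K$ on $[-u_0,u_0]$ and, for small $h$,
$$\mathbb E[U^2\mathbf 1_{\{|U|\le u_0h\}}]\ge c_Uh^2G(h).$$

**(H4-LL)** $m$ is of class $C^2$ near $z$.

**(H5)** $\mathbb E|Y|^\nu<\infty$, where $\nu>2$.

**(H6)** Inequality (2.1) holds with $\lambda_q\le Ce^{-aq}$, where $a>0$.

We call these six conditions **(H)**. For the bandwidth we assume the following.

**(H7′)** $h_n\to0$ and $N_n:=nG(h_n)\ge n^\gamma\log n$ for large $n$, where $\gamma\in(0,1)$.

**Commentary on the assumptions.** All of these follow from the hypotheses of [12, Theorem 3.1]. In particular, (H2′) belongs to the block (H1)–(H3) assumed there and is used in that proof, while (H7′) is weaker than (H7). We do not need the joint small-ball bound (H3) or the centering condition (H4-LC).

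## 3. Main result for the local linear method with fixed bandwidth

Fix $A\ge1$ and let $J_n=[h_n/A,\,Ah_n]$.

**Theorem 3.1.** *Assume* (H) *and* (H7′).

(i) *For every $\delta>0$,*

$$
\sup_{h\in J_n}|\widehat r_n(x;h)-r(x)|=O(h_n^2)+O_{\rm a.co.}(\rho_n),
$$

*where*

$$
\rho_n=\left(\frac{n^{2/\nu}}{nG(h_n)}+\frac{n^\delta}{\sqrt{nG(h_n)^{1+2/\nu}}}\right)\log n. \tag{3.1}
$$

(ii) *If $\gamma\nu\ge2$, then $\rho_n$ may be replaced by $\sqrt{\log n/(n^{1-\gamma}G(h_n))}$. In particular,* (1.1) *holds.*

*Proof.* We use Lemmas 3.1 and 3.3, proved below. We may assume $\delta<\gamma/2$. All bounds are uniform in $h\in J_n$, where $nG(h)\asymp N_n$ by Lemma 3.1.

**Step 1: Fluctuations.** By (H5) and Hölder's inequality,

$$
\sum_n n\,\mathbb P(|Y|>n^{2/\nu})=\mathbb E\sum_{n<|Y|^{\nu/2}}n\le\mathbb E|Y|^\nu,
\qquad
\mathbb E[Y^2\mathbf 1_{\{|U|\le Ah_n\}}]\le CG(h_n)^{1-2/\nu}.
$$

So Lemma 3.3 applies with $B_n=n^{2/\nu}+n^\delta\sqrt{nG(h_n)^{1-2/\nu}}$, for which $B_n\log n=N_n\rho_n$. It also applies to the constant response $1$, with $B_n=n^\delta\sqrt{N_n}$. Hence, a.co.,

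$$
|T_j-\mathbb ET_j|\le CN_n\rho_n,\qquad |S_j-\mathbb ES_j|\le Cn^\delta\sqrt{N_n}\,\log n. \tag{3.2}
$$

The last bound is both $O(N_n\rho_n)$ and $o(N_n)$.

**Step 2: Denominator.** We have $|\mathbb ES_j|\le CN_n$, and Lemma 3.1 gives $\mathbb ES_0\,\mathbb ES_2-(\mathbb ES_1)^2\ge cN_n^2$. By (3.2), a.co.,

$$
|S_j|\le CN_n,\qquad \Delta\ge cN_n^2. \tag{3.3}
$$

**Step 3: Numerator.** For $j=0,1$, let $Q_j=T_j-m(z)S_j-hm'(z)S_{j+1}$. Expanding shows that

$$
\widehat r_n(x;h)-r(x)=\frac{S_2Q_0-S_1Q_1}{\Delta}.
$$

By conditioning on $U$ and Taylor's formula,

$$
\mathbb EQ_j=n\,\mathbb E\big[\big(m(z+U)-m(z)-m'(z)U\big)\psi_j(U/h)\big]=O(N_nh_n^2).
$$

Thus (3.2) gives $|Q_j|\le CN_n(h_n^2+\rho_n)$ a.co., and (3.3) yields (i).

**Step 4: The case $\gamma\nu\ge2$.** By (H7′),

$$
n^{2/\nu}\log n\le n^\gamma\log n\le\sqrt{n^\gamma N_n\log n},
\qquad
nG(h_n)^{1-2/\nu}\le N_n(n/N_n)^\gamma\le n^{\gamma-\gamma^2}N_n.
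$$

Taking $\delta=\gamma^2/4$, we get $N_n\rho_n\le C\sqrt{n^\gamma N_n\log n}$, which is (ii). ∎

It remains to prove the lemmas. The first concerns only the law of $U$.

**Lemma 3.1.** *Assume* (H1), (H2) *and* (H2′). *There are $\alpha,\beta>0$ such that, for all small $h$ and all $t\in(0,1]$,*

$$
ct^\beta G(h)\le G(th)\le Ct^\alpha G(h). \tag{3.4}
$$

*Moreover, the moments $\mu_j=\mathbb E\psi_j(U/h)$ satisfy $\mu_0\mu_2-\mu_1^2\ge cG(h)^2$.*

*Proof.* Put $\eta=\sqrt{c_U/2}$. The event $\{|U|\le\eta h\}$ contributes at most $\eta^2h^2G(h)$ to the expectation in (H2′). Therefore

$$
\mathbb P(\eta h<|U|\le u_0h)\ge\eta^2G(h).
$$

In particular $\eta<u_0$, and $u_0<1$ because $K(1)=0$. It also follows that

$$
G(u_0h)\ge\eta^2G(h),\qquad G(\eta h)\le(1-\eta^2)G(h).
$$

Iterating these inequalities and using the monotonicity of $G$ gives (3.4).

Now let $u,u'$ be independent copies of $U/h$. Restricting to the event $\{|u|\le\eta/2,\ \eta<|u'|\le u_0\}$, we obtain

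$$
\mu_0\mu_2-\mu_1^2=\tfrac12\mathbb E\big[K(u)K(u')(u-u')^2\big]\ge\tfrac18c_K^2\eta^4\,G(\eta h/2)\,G(h)\ge cG(h)^2.\qquad∎
$$

The next lemma is the only place where the dependence condition is used.

**Lemma 3.2.** *Assume* (H6) *and fix $\delta,L>0$. There are $C$ and $n_0$ such that, for $n\ge n_0$ and every $f:\mathcal H\times\mathbb R\to[-1,1]$ with $\operatorname{Lip}(f)\le n^L$ and $\mathbb Ef(V)^2\le n^{-1-\delta}$,*

$$
\mathbb P\left(\Big|\sum_{i=1}^n\big(f(V_i)-\mathbb Ef(V)\big)\Big|>C\log n\right)\le n^{-3}.
$$

*Proof.* Set

$$
s=\tfrac\delta2\log n,\qquad p=10/\delta,\qquad q=\lceil a^{-1}(8+\delta+2L)\log n\rceil,
$$

so that $e^{2s}=n^\delta$ and $e^{sp}=n^5$. Let $\xi_1,\dots,\xi_\ell$ be, in order, the centered summands whose indices lie in one residue class modulo $q$. Since $\mathbb E\xi_j=0$ and $|\xi_j|\le2$, the exponential series gives

$$
\mathbb Ee^{s\xi_j}\le1+e^{2s}\,\mathbb E\xi_j^2\le1+1/n.
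$$

Define the capped partial sums

$$
R_0=0,\qquad R_j=\min(R_{j-1}+\xi_j,\ p).
$$

By induction, $R_j$ is an $n^L$-Lipschitz function of the first $j$ observations in the class. The map $y\mapsto e^{sy}$ is $sn^5$-Lipschitz on $(-\infty,p]$ and $sn^\delta$-Lipschitz on $(-\infty,2]$. Hence (H6) gives, for large $n$,

$$
\big|\operatorname{Cov}(e^{sR_{j-1}},e^{s\xi_j})\big|\le n\cdot sn^{5+L}\cdot sn^{\delta+L}\cdot\lambda_q\le Cs^2n^{-2}\le1/n.
$$

Since $R_j\le R_{j-1}+\xi_j$, it follows that

$$
1+\mathbb Ee^{sR_j}\le(1+1/n)\big(1+\mathbb Ee^{sR_{j-1}}\big).
$$

Thus $\mathbb Ee^{sR_j}\le2e$ for all $j\le\ell$, and Markov's inequality gives $\mathbb P(R_j=p)\le2e\,n^{-5}$.

If $\xi_1+\dots+\xi_\ell>p$, then $R_j=p$ for some $j$, so this event has probability at most $2e\,\ell n^{-5}$. Sum over the $q$ classes and repeat with $-f$. The full sum then exceeds $pq=O(\log n)$ in absolute value with probability at most $4e\,n^{-4}\le n^{-3}$. ∎

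**Lemma 3.3.** *Assume* (H) *and* (H7′). *Let $\psi$ be Lipschitz and supported in $[-1,1]$. Suppose that $\delta>0$ and $B_n\ge1$ satisfy*

$$
\sum_n n\,\mathbb P(|Y|>B_n)<\infty,\qquad n\,\mathbb E[Y^2\mathbf 1_{\{|U|\le Ah_n\}}]\le n^{-\delta}B_n^2\quad\text{for large }n.
$$

*Then*

$$
\sup_{h\in J_n}\Big|\sum_{i=1}^n\big(Y_i\psi(U_i/h)-\mathbb E[Y\psi(U/h)]\big)\Big|=O_{\rm a.co.}(B_n\log n).
$$

*The same statement holds with $Y$ and all $Y_i$ replaced by $1$.*

*Proof.* Normalize so that $\operatorname{Lip}(\psi)\le1$, and hence $|\psi|\le1$. Let $\tau(y)=\max(-1,\min(y,1))$ and

$$
f_h(V)=\tau(Y/B_n)\,\psi(U/h),\qquad h\in J_n.
$$

**Step 1: One bandwidth.** We have $\mathbb Ef_h(V)^2\le n^{-1-\delta}$. By (H7′) and (3.4), $1/n\le G(h_n)\le Ch_n^\alpha$. Hence $\operatorname{Lip}(f_h)\le1+A\|\theta\|/h_n\le n^L$ for a fixed $L$, and Lemma 3.2 applies to each $f_h$.

**Step 2: All bandwidths.** Take a grid of $O(n)$ points in $J_n$ with spacing at most $h_n/n$. Outside an event of probability $O(n^{-2})$, the centered sums of $f_h$ are bounded by $C\log n$ at all grid points. Every $f_h$ vanishes when $|U|>Ah_n$, so

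$$
|f_h-f_{h'}|\le Ah_n\,|1/h-1/h'|\le A^3|h-h'|/h_n.
$$

Moving to the nearest grid point therefore changes a centered sum by at most $2A^3$, and the bound extends to all of $J_n$.

**Step 3: Removing the truncation.** By the first hypothesis, $\max_{i\le n}|Y_i|\le B_n$ a.co. On this event, $Y_i\psi(U_i/h)=B_nf_h(V_i)$ for all $i\le n$ and all $h$. Finally, $|y-B_n\tau(y/B_n)|\le y^2/B_n$, so the two centerings differ by at most

$$
n\,\mathbb E[Y^2\mathbf 1_{\{|U|\le Ah_n\}}]/B_n\le B_n.
$$

The proof for the constant response is identical. ∎

## 4. Consistency of the *k*NN local linear method

### 4.1. Random bandwidth and assumptions

Let $H_{n,k}$ be the $k_n$-th smallest of $|U_1|,\dots,|U_n|$, and let $\widehat r_{n,k}(x)=\widehat r_n(x;H_{n,k})$. We assume the following.

**(B)** $k_n/(n^\gamma\log n)\to\infty$, and there is a deterministic sequence $h_{n,k}\to0$ with $nG(h_{n,k})\asymp k_n$.

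In [12], conditions (B2)–(B4) require this growth of $k_n$, together with $k_n/n\to0$ and $G(h)\sim L(x)\varphi(h)$ for a constant $L(x)>0$. They therefore give (B) for the scale $h_{n,k}=\varphi^{-1}(k_n/n)$ used there.

### 4.2. Convergence rate

**Theorem 4.1.** *Assume* (H) *and* (B), *and define $\rho_n$ by* (3.1) *with $h_n=h_{n,k}$. For every $\delta>0$,*

$$
\widehat r_{n,k}(x)-r(x)=O(h_{n,k}^2)+O_{\rm a.co.}(\rho_n).
$$

*If $\gamma\nu\ge2$, then*

$$
\widehat r_{n,k}(x)-r(x)=O(h_{n,k}^2)+O_{\rm a.co.}\left(\sqrt{\frac{n^\gamma\log n}{k_n}}\right).
$$

*Proof.* The sequence $h_n=h_{n,k}$ satisfies (H7′), with $N_n\asymp k_n$. The counts $M(h)=\#\{i\le n:|U_i|\le h\}$ obey

$$
c_KM(u_0h)\le S_0(h)\le\|K\|_\infty M(h). \tag{4.1}
$$

Taking expectations and using (3.4), we can fix $A$ so large that, for large $n$,

$$
\mathbb ES_0(h_n/A)\le\tfrac12c_Kk_n,\qquad \mathbb ES_0(Ah_n)\ge2\|K\|_\infty k_n.
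$$

By (3.2), both sums are a.co. within $o(k_n)$ of their means. Then (4.1) gives $M(u_0h_n/A)<k_n<M(Ah_n)$, so that

$$
u_0h_n/A<H_{n,k}\le Ah_n\qquad\text{a.co.} \tag{4.2}
$$

Now apply Theorem 3.1 with $A/u_0$ in place of $A$. ∎

## 5. Necessity of the moment condition

This section is not used in the proofs above. It shows that the restriction $\gamma\nu\ge2$ cannot be removed.

Fix $2<\nu<\nu'$ and $0<\gamma<\kappa<1$. Take $\mathcal H=\mathbb R$, $\theta=1$, $x=0$ and $K(u)=(1-|u|)_+$. Let the $X_i$ be independent and symmetric, with $G(h)=h^{1-\kappa}$ on $[0,1]$. With independent fair signs $\sigma_i$, independent of the $X_i$, set

$$
Y_i=\sigma_i\,G(|X_i|)^{-1/\nu'},\qquad h_n=1/n,\qquad k_n=\lceil n^\kappa\rceil.
$$

Then $m\equiv0$, $N_n=n^\kappa$ and $h_{n,k}=G^{-1}(k_n/n)\sim1/n$. Noise concentrated on a small part of the design is also used in [22] to separate conditional from unconditional moment assumptions.

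**Proposition 5.1.** *This model satisfies all hypotheses of* [12, Theorems 3.1 and 5.1], *and also* (H4-LC). *If $\widehat r$ denotes either estimator, there is $c>0$ such that*

$$
\sum_n\mathbb P\left(|\widehat r-r(x)|\ge\frac{c\,n^{2/\nu'}}{nG(h_n)}\right)=\infty, \tag{5.1}
$$

$$
\liminf_{n\to\infty}\ \mathbb P\left(|\widehat r-r(x)|\ge\frac{c}{\sqrt{nG(h_n)^{1+2/\nu'}}}\right)\ge\frac3{16}. \tag{5.2}
$$

*Proof.* **Step 1: The hypotheses of [12].** Conditions (H1), (H2), (H4-LL) and (B1) are immediate. Independence gives (H3) and (H6), and symmetry gives (H4-LC). Condition (H2′) holds with $u_0=1/2$, because $\mathbb E[U^2\mathbf 1_{\{|U|\le t\}}]=\frac{1-\kappa}{3-\kappa}t^2G(t)$. Since $G(|X|)$ is uniform and $|U|\le1$, both $Y$ and $YU$ have finite $\nu$-th moments, which gives all of (H5). Condition (H7) holds with $0<\xi_2<\kappa-\gamma$. Finally, (B2)–(B4) hold with $\varphi=G$ and $\beta_n=1/\log n$.

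**Step 2: The weights.** Let $h$ be the bandwidth in use. Let $D_n$ be the event that $h\in J_n$ and (3.3) holds at $h$. It depends only on the $X_i$, and $\sum_n\mathbb P(D_n^c)<\infty$ for large $A$, by (3.3) and (4.2). On $D_n$,

$$
\widehat r=\sum_{i=1}^nw_iY_i,\qquad w_i=K(X_i/h)\,\frac{S_2-S_1X_i/h}{\Delta}.
$$

Here $S_2\ge\Delta/S_0\ge cN_n$, $|S_1|\le CN_n$ and $\Delta\le CN_n^2$. So there is $\varepsilon\in(0,1)$ such that $w_i\ge c/N_n$ whenever $|X_i|\le\varepsilon h_n$.

A sum $W=\sum a_i\sigma_i$ satisfies $\mathbb EW^4\le3(\mathbb EW^2)^2$. The Paley–Zygmund inequality therefore gives $\mathbb P(W^2\ge\frac14\sum a_i^2)\ge\frac3{16}$. Consequently, on $D_n$ and conditionally on the $X_i$, with probability at least $3/16$,

$$
|\widehat r|\ge\frac c{N_n}\Big(\sum_{i\le n:\ |X_i|\le\varepsilon h_n}Y_i^2\Big)^{1/2}. \tag{5.3}
$$

**Step 3: The lower bounds.** With probability $1-(1-n^{-2})^n\ge1/(2n)$, some $i\le n$ has $G(|X_i|)\le n^{-2}$. For this index, $|X_i|\le n^{-2}\le\varepsilon h_n$ and $|Y_i|\ge n^{2/\nu'}$. By (5.3), the $n$-th term of (5.1) is at least $\frac3{16}\big(\frac1{2n}-\mathbb P(D_n^c)\big)$, so the series diverges.

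The number of terms in (5.3) is binomial with mean $\varepsilon^{1-\kappa}N_n\to\infty$. It therefore exceeds half its mean with probability tending to one. Each term is at least $G(h_n)^{-2/\nu'}$, and (5.2) follows. ∎

**Corollary 5.1.** *Let $\nu>2$ and $\gamma\in(0,1)$. Each of* [12, Theorems 3.1 and 5.1] *is true for the pair $(\gamma,\nu)$ if and only if $\gamma\nu\ge2$.*

*Proof.* Sufficiency is contained in Theorems 3.1 and 4.1. If $\gamma\nu<2$, choose $\gamma<\kappa<2/\nu'<2/\nu$. The threshold in (5.1) then tends to infinity, whereas the bounds asserted in [12] tend to zero. ∎

**Remark 5.1.** In the example, $h_n^2=n^{-2}$ is negligible against both lower bounds. Letting $\nu'\downarrow\nu$ shows that the power of $n$ in (3.1) is optimal for every $\kappa$, apart from the arbitrary $\delta$. Moreover, for $\nu=3$, $\nu'=4$ and $\kappa=1/4$, the threshold in (5.2) is $cn^{1/16}$. Thus even convergence in probability can fail under the published hypotheses.

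**Remark 5.2.** The two lower bounds correspond to two gaps in the proof of [12, Lemma 3.1]. Step 0 there treats a bound of order $(\log n)^{-2}$ as summable. Step 2 uses $\mathbb E[Y^2K(U/h)^2]\le CG(h)$, which does not follow from (H5).

## 6. Discussion and conclusions

Three changes account for the shorter proof.

- **Dependence.** The capped sum in Lemma 3.2 replaces the block-Bernstein inequality. Only the second moment of a single summand is needed, so the covariance summations and (H3) disappear. No inequality of the kind proved in [10, 11] is invoked.
- **Denominator.** Condition (H2′) puts comparable mass on two separated sets. This bounds the determinant from below without (H4-LC).
- **Random bandwidth.** Uniformity in $h$ costs one grid argument, after which the $k$NN radius needs to be located only up to a constant factor. The bracketing and transfer lemmas, the monotonicity of $K$, regular variation and the auxiliary sequence $\beta_n$ are not needed.

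The rates of [12] thus have an elementary proof for every pair $(\gamma,\nu)$ for which they are valid, including the endpoint $\gamma\nu=2$. For the other pairs, the same proof gives the corrected rate (3.1).
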